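# On the price of running particle filters without exchanging particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N=sq$ particles are divided among $s$ processors and never move between them. We determine how accurate an estimator computed from such a simulation can be. The models satisfy a standard strong mixing condition, and their transition kernels may vary in time and are accessed only through conditionally independent draws. The best worst-case mean square error for the prediction filter, uniformly in time, is of order $N^{-1+\Theta(1/q)}$. The Monte Carlo rate is therefore available exactly when $q$ is at least of order $\log N$, and independent bootstrap filters with lagged weights then attain it. In the same setting, order $n^{1+\Theta(1/q)}$ particles are necessary and sufficient to estimate the likelihood of $n$ observations within a factor of two, whereas the best worst-case relative variance of an unbiased estimator is of order $(e^{\Theta(n/q)}-1)/s$. For time-homogeneous kernels the last result is unchanged, and the filtering lower bound holds with $q\log\log N$ in place of $q$.

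## 1. Introduction

The easiest way to parallelize sequential Monte Carlo (SMC) is to give each of $s$ processors its own filter with $q$ particles. Whiteley, Lee and Heine [16, Section 5.1] examined this idea within their $\alpha$SMC framework and identified two defects. For fixed $q$, the plain average of the filters is inconsistent, and the average of their likelihood estimates can have a relative variance which grows exponentially in time. Their remedy is interaction. Under strong mixing, if particles interact enough to keep the effective sample size proportional to $N=sq$, then the filter has mean square error $O(1/N)$ uniformly in time, and $O(n)$ particles control the relative variance of the likelihood estimate [16, Theorem 2].

These defects belong to two particular averages. They leave open whether a better use of the simulated particles could do the work of interaction. We therefore ask:

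*If particles never pass between processors, what is the best accuracy that any estimator can achieve?*

We treat this as a minimax problem in which the dynamics can be simulated but are otherwise unknown. Our lower bounds allow the processors to share everything they have seen, to resample by arbitrary adaptive rules, and to report any function of the whole history. Our upper bounds use independent bootstrap filters which receive no messages.

Section 2 defines the models and algorithms and describes earlier work.

Section 3 concerns prediction filters. Theorem 1 shows that, over strongly mixing models with time-dependent kernels, the optimal time-uniform mean square error is of order $N^{-1+\Theta(1/q)}$. Groups of order $\log N$ particles thus need no exchange to attain the Monte Carlo rate, and no estimator attains it with groups of size $o(\log N)$. For time-homogeneous kernels, we rule out groups of size $o(\log N/\log\log N)$. The main ingredient is a model in which the filter depends on a product of hidden signs, about which a small population learns very little.

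Section 4 concerns marginal likelihoods. Theorem 2 shows that the exponential cost noted in [16] can be reduced to a polynomial one if bias is allowed, and gives a corresponding lower bound for time-dependent kernels. Theorem 3 shows that no unbiased estimator avoids exponential worst-case variance, even for time-homogeneous kernels.

Section 5 discusses the scope of the results. The supporting lemmas and propositions are proved in the Appendix.

## 2. Island algorithms

A *model* on a measurable space $\mathsf X$ consists of an initial distribution $\mu_0$, Markov kernels $(f_n)_{n\ge1}$ and positive likelihood functions $(g_n)_{n\ge0}$ for a fixed observation sequence. It is *time-homogeneous* if $f_n$ does not depend on $n$, which is the setting of [16]. We fix $\delta,\epsilon\in(1,\infty)$ and require every model to satisfy the mixing condition of that paper.

**Assumption (C).** For all $n$ and all $x,y\in\mathsf X$,
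$$g_n(x)\le\delta g_n(y),\qquad f_n(x,\cdot)\le\epsilon f_n(y,\cdot).$$

Throughout, $c$ and $C$ denote positive constants which depend only on $(\delta,\epsilon)$ and may change between occurrences. We write $\|\cdot\|$ for the supremum norm and set
$$\kappa:=\delta\epsilon,\qquad \rho:=1-\epsilon^{-2},\qquad b:=\frac{\kappa}{2\log(1/\rho)}.$$

Let $Q_n(x,dy):=g_{n-1}(x)f_n(x,dy)$ and $Q_{p,n}:=Q_{p+1}\cdots Q_n$, with $Q_{n,n}:=\mathrm{Id}$. The marginal likelihoods and prediction filters are
$$Z_n:=\mu_0Q_{0,n}(1),\qquad \pi_n:=\mu_0Q_{0,n}/Z_n.$$
We also use
$$\Phi_{p,n}(\mu):=\frac{\mu Q_{p,n}}{\mu Q_{p,n}(1)},\qquad h_{p,n}:=\frac{Z_p}{Z_n}Q_{p,n}(1),\qquad P_{p,n}(\varphi):=\frac{Q_{p,n}(\varphi)}{Q_{p,n}(1)},$$
and $\Phi_n:=\Phi_{n-1,n}$. The following estimates are standard; see [4, Chapter 4].

**Lemma 1.** *We have $\pi_p(h_{p,n})=1$ and $h_{p,n}(x)\le\kappa h_{p,n}(y)$, so that $\kappa^{-1}\le h_{p,n}\le\kappa$. Moreover, $\operatorname{osc}(P_{p,n}\varphi)\le\rho^{n-p}\operatorname{osc}(\varphi)$.*

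### 2.1. The general algorithm

Partition $[N]=\{1,\dots,N\}$ into *islands* $B(1),\dots,B(s)$ of size $q$. Let $U$ be a random seed, independent of the draws from $\mu_0$ and $f_p$.

> **Algorithm 1 (island algorithm with horizon $n$).**
>
> Sample $\zeta_0^1,\dots,\zeta_0^N$ independently from $\mu_0$.
>
> For $p=1,\dots,n$:
> - For each $\ell$ and $i\in B(\ell)$, choose a parent $\iota_p^i\in B(\ell)$ as a function of $(U,\zeta_0,\dots,\zeta_{p-1})$.
> - Sample $\zeta_p^i\sim f_p(\zeta_{p-1}^{\iota_p^i},\cdot)$ for $i\in[N]$, independently given $U$ and the past.
>
> Output a function $T$ of $(U,\zeta_0,\dots,\zeta_n)$.

The rules for choosing parents and computing $T$ may depend on $\mathsf X$, all the $g_p$, the horizon, the test function and $(\delta,\epsilon)$. They may not depend on $\mu_0$ or the kernels.

### 2.2. Instances

Any $\alpha$SMC algorithm whose matrices are block diagonal with blocks $B(\ell)$, and are selected from the particles and their likelihoods, is an island algorithm. The case $s=1$ allows complete interaction.

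For the upper bounds we use *independent bootstrap filters*. Write $\pi_p^\ell:=q^{-1}\sum_{i\in B(\ell)}\delta_{\zeta_p^i}$ and $\mathcal F_p:=\sigma(\zeta_0,\dots,\zeta_p)$. Given $\mathcal F_{p-1}$, the new particles are independent, and those in island $\ell$ have law $\Phi_p(\pi_{p-1}^\ell)$. Define
$$W_{t,n}^\ell:=\prod_{p=t}^{n-1}\pi_p^\ell(g_p),$$
and, for a lag $L\ge0$,
$$\pi_n^{N,L}:=\frac{\sum_\ell W_{t,n}^\ell\,\pi_n^\ell}{\sum_\ell W_{t,n}^\ell},\qquad t=\max(n-L,0).\tag{1}$$
To evaluate $\pi_n^{N,L}(\varphi)$, each processor reports two numbers. The choices $L=0$ and $L\ge n$ give the plain and weighted averages considered in [16, Section 5.1].

*Comments on earlier work*

Vergé et al. [15] and Crisan, Míguez and Ríos [2] analysed the plain average. Its mean square error at a fixed time is $O(N^{-1}+q^{-2})$, which gives the Monte Carlo rate when $q$ is at least of order $\sqrt N$. Heine and Whiteley [7] showed by example that, for fixed $q$, the fully weighted average need not converge time-uniformly at the Monte Carlo rate. That lower bound concerns one specified estimator. Sen and Thiery [13] obtained the time-uniform Monte Carlo rate with sparse interaction on expander graphs, where particles do travel throughout the population.

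Truncating weights to a recent window is an old idea. Del Moral [3] used finite memory to obtain time-uniform convergence of non-interacting particles. Products of population averages over a window are used in diffusion Monte Carlo [1, 8]; see [12] for a recent analysis. Bagged filters [11] combine independent replicates with local weights. Our contribution on this side is the dependence of the error on $q$.

The closest lower bound we know is due to Hu and Wager [9]. They showed that partial-history importance weighting is minimax for off-policy evaluation in partially observed decision processes. Their data are unbranched trajectories, analogous to $q=1$. Here an algorithm can clone promising particles and discard others, so it can steer its simulation towards informative paths, and the lower bound must withstand every such strategy. Golowich et al. [6] proved a nearly logarithmic lower bound, in the horizon, on the population size of myopic particle methods. Their problem is to sample a path with one population, whereas ours is to combine arbitrarily many small populations.

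## 3. Prediction filters

**Theorem 1.** *Let $s,q\ge1$ and $N=sq$.*

1. *With $L=\lceil\log N/(2\log(1/\rho)+\kappa/q)\rceil$, independent bootstrap filters satisfy, for every model and bounded $\varphi$,*
$$\sup_{n\ge0}\mathbb E\big[|\pi_n^{N,L}(\varphi)-\pi_n(\varphi)|^2\big]\le C\|\varphi\|^2N^{-1+b/(q+b)}.$$

2. *There exist a finite space $\mathsf X$, likelihood functions, a horizon $n$ and a function $\varphi$ with $\|\varphi\|\le1$ such that every island algorithm satisfies*
$$\mathbb E\big[|T-\pi_n(\varphi)|^2\big]\ge cN^{-1+c/q}$$
*for some $\mu_0$ and kernels obeying (C).*

3. *If $N\ge16$, part (2) holds with time-homogeneous kernels and lower bound $cN^{-1+c/(q\log\log N)}$.*

**Remark 1.** By parts (1) and (2), $N$ times the optimal worst-case error stays bounded along a sequence of pairs $(s,q)$ if and only if $(\log N)/q$ stays bounded.

Part (1) follows from the next estimate.

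**Proposition 1.** *For independent bootstrap filters and all $n,L\ge0$,*
$$\mathbb E\big[|\pi_n^{N,L}(\varphi)-\pi_n(\varphi)|^2\big]\le C\|\varphi\|^2\left(\rho^{2L}+\frac{(1+\kappa/q)^L}{N}\right).$$

For the lower bounds we first work on a finite product space $\mathsf V\times\mathsf E$, with likelihoods and test functions which depend only on the first, *visible*, component. An island algorithm is *blind* if it uses only the visible components of its particles. Its *record* consists of its seed and these components.

Write $d_H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the inequalities $d_{TV}\le d_H$, $d_H^2\le2d_{TV}$ and $d_H^2\le\mathrm{KL}\le\chi^2$ [14, Section 2.4]. Put
$$a:=\frac{\delta-1}{\delta+1},\qquad k_0:=\lceil81e/a^2\rceil.$$

**Proposition 2.** *Let $r\in(0,1/2]$ with $e^{6r}\le\epsilon$. Let $m\ge0$ and $K\ge1$ be integers, with $K\ge k_0q$ if $m\ge1$. There is $D_0>0$ such that, for each $D\in(0,D_0]$, there are two models, indexed by $\pm$, on $\{-1,1\}\times\{-1,1\}^2$ with the following properties. Writing $V$ for the visible component, both have $g_p=1+aV$, and $f_p^\pm(x,\cdot)\le e^{6r}f_p^\pm(y,\cdot)$. Furthermore:*

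- (a) *$\pi_{mK}^\pm(V)=\pm D$.*
- (b) *There are $\bar Z>0$ and $\Delta\in[aKD/2,1)$ such that $Z_n^\pm=\bar Z(1\pm\Delta)$ for all $n\ge(m+1)K$.*
- (c) *For any blind algorithm and any $k\ge1$, the laws $R_\pm$ of the record up to time $mK+k-1$ satisfy*
$$d_H(R_+,R_-)^2\le16N\min(k,K)\,D^2e^{-m}.$$
- (d) *There is an involution $x\mapsto x^*$ which preserves $V$ and satisfies $f_p^-(x,y)=f_p^+(x^*,y^*)$ for all $p$.*

*If $m\ge1$, one may take $D_0=r^{C_0mK}$, where $C_0\ge1$ depends only on $\delta$. If $(m,K)=(0,1)$, one may take $D_0=1$.*

The factor $e^{-m}$ in (c) drives all our lower bounds. The next two lemmas remove the blindness restriction and, at a cost in $r$, the time dependence of the kernels.

**Lemma 2.** *Fix a horizon $n$, and let $M$ be a multiple of $|\mathsf E|$. Each map $\chi:[M]\to\mathsf E$ with equal fibres associates to a model on $\mathsf V\times\mathsf E$ a lifted model on $\mathsf V\times[M]$. Lifting preserves the likelihood functions, (C), time-homogeneity, $Z_n$ and the visible marginal of $\pi_n$.*

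*For every island algorithm on $\mathsf V\times[M]$ there is a blind algorithm on $\mathsf V\times\mathsf E$ with the following property. For every model, when $\chi$ is uniformly random, the laws of the two outputs are within $2N^2(n+1)^2|\mathsf E|/M$ in total variation.*

**Lemma 3.** *Suppose $6rn\le\log\epsilon$. Up to horizon $n$, the pair in Proposition 2 can be replaced by a time-homogeneous pair on a finite product space, obeying (C), with the same values of $Z_n^\pm$ and with a visible sign whose filter means are $\pi_n^\pm(V)$. Every blind algorithm for the new pair can be simulated by a blind algorithm for the original pair which does not know the sign.*

**Proof of Theorem 1.** For part (1), our choice of $L$ gives
$$\rho^{2L}\le N^{-q/(q+b)},\qquad(1+\kappa/q)^L\le e^\kappa N^{b/(q+b)},$$
and Proposition 1 applies.

For part (2), take $r=\min\{1/2,(\log\epsilon)/6\}$. Given $x\ge1$, set
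$$c_1:=\frac1{1+2C_0k_0\log(1/r)},\qquad m:=\Big\lfloor\frac{c_1\log x}{q}\Big\rfloor,\qquad K:=\begin{cases}k_0q,&m\ge1,\\1,&m=0.\end{cases}\tag{2}$$
Since $m\{1+2C_0k_0q\log(1/r)\}\le\log x$, we have
$$e^{m/2}x^{-1/2}\le D_0,\qquad mK\le\log x.\tag{3}$$

Apply Proposition 2 with $x=N$ and $D^2=e^m/(64N)$, and let $n=mK$ and $\varphi=V$. By (c) with $k=1$, the two output laws of any blind algorithm are within $1/2$ in total variation. Lift the models using Lemma 2, and let $P_\pm$ be the output laws of an arbitrary island algorithm, averaged over $\chi$. For $M$ large enough, independently of the algorithm, $d_{TV}(P_+,P_-)\le3/4$.

We now use Le Cam's two-point argument. As $(T-D)^2+(T+D)^2\ge2D^2$,
$$\frac12\sum_\pm\int(T\mp D)^2\,dP_\pm\ge D^2\{1-d_{TV}(P_+,P_-)\}\ge\frac{e^m}{256N}\ge\frac{N^{-1+c_1/q}}{256e}.$$
Some sign and some $\chi$ therefore give at least this error.

For part (3), use $r=\min\{1/2,\log\epsilon/(6\log N)\}$. By (3), $6rn\le\log\epsilon$, so we may apply Lemma 3 before lifting. The same calculation applies, now with $c_1\ge c/\log\log N$. ∎

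## 4. Marginal likelihoods

We first allow bias, and ask for the guarantee
$$\mathbb P\big(Z_n/2\le T\le2Z_n\big)\ge3/4.\tag{4}$$
For $1\le L\le n$, let $J=\lceil n/L\rceil$, $t_{-1}=0$ and $t_j=\min(jL,n)$ for $j\ge0$. The counterpart of (1) is
$$Z_n^{N,L}:=\prod_{j=0}^{J-1}\frac{\sum_\ell W^\ell_{t_{j-1},t_{j+1}}}{\sum_\ell W^\ell_{t_{j-1},t_j}}.\tag{5}$$

**Theorem 2.** *Let $s,q,n\ge1$ and $N=sq$.*

1. *If $N\ge Cn^{1+4b/q}$, then $T=Z_n^{N,L}$ satisfies (4) in every model, for a lag depending only on $(n,\delta,\epsilon)$.*

2. *There exist a finite space and likelihood functions such that, if an island algorithm satisfies (4) for all $\mu_0$ and all time-dependent kernels obeying (C), then $N\ge cn^{1+c/q}$.*

**Theorem 3.** *Let $s,q,n\ge1$.*

1. *The average $T=s^{-1}\sum_\ell W_{0,n}^\ell$ is unbiased for $Z_n$, and $\operatorname{Var}(T/Z_n)\le(e^{\kappa n/q}-1)/s$.*

2. *There exist a finite space and likelihood functions with the following property. If an island algorithm is unbiased for $Z_n$ for all $\mu_0$ and all time-homogeneous kernels obeying (C), then in one of these models*
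$$\operatorname{Var}(T/Z_n)\ge c\,\frac{e^{cn/q}-1}{s}.$$

**Remark 2.** By Theorem 2, a population of size $O(n)$ can achieve (4) over all models exactly when islands of size at least of order $\log n$ are allowed. By Theorem 3, an unbiased estimator with bounded worst-case relative variance and polynomially many particles needs $q$ at least of order $n/\log n$.

**Remark 3.** Theorem 3(1) is a standard bound, included for comparison. With $s=1$, part (2) shows that the second moment bound $(1+C/N)^n$ in [16, Theorem 2] has the optimal form among all unbiased outputs of Algorithm 1, even under complete interaction.

**Proposition 3.** *With $L=\min\{n,\lceil\log(10\kappa n)/\log(1/\rho)\rceil\}$,*
$$\mathbb P\big(|\log(Z_n^{N,L}/Z_n)|>\log2\big)\le Cn^{1+4b/q}/N.$$

**Proof of Theorem 2.** Part (1) follows from Proposition 3.

For part (2), take $r=\min\{1/2,(\log\epsilon)/6\}$ and choose $m,K$ by (2) with $x=\min(N,n)$. Let $D^2=e^m/(64NK)$. By (3), $D\le D_0$ and $(m+1)K\le n$.

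Concatenate $J=\lfloor n/((m+1)K)\rfloor\ge1$ copies of the first $(m+1)K$ times of the models in Proposition 2, with signs $\sigma_1,\dots,\sigma_J$. Each copy starts from its initial law, regardless of the previous state. At any remaining times the state is drawn uniformly. The resulting model satisfies (C), and
$$\log Z_n=\text{const}+\frac12\log\frac{1+\Delta}{1-\Delta}\sum_{j=1}^J\sigma_j.$$
Distinct values of $\log Z_n$ are thus at least $2\Delta$ apart. By Lemma 2 with large $M$, an algorithm satisfying (4) yields a blind algorithm which succeeds with probability at least $1/2$ for every $\sigma$.

Let $\sigma$ be uniform. The likelihood of the record factorizes over copies, so the $\sigma_j$ are independent given the record. The posterior probability $p_j$ of $\sigma_j=1$ depends only on the record up to the end of copy $j$. Conditionally on the earlier record, Proposition 2(c) bounds the total variation between the two laws for copy $j$ by $1/2$. Therefore
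$$\mathbb E\big[2\min(p_j,1-p_j)\mid\text{record before copy }j\big]\ge1/2.$$

Generate $\sigma$ from its posterior as follows. Draw conditionally independent indicators $I_j$ with means $2\min(p_j,1-p_j)$. Let $\sigma_j$ be a fair sign if $I_j=1$, and the more probable sign otherwise. Then $\mathbb P(I_j=1\mid I_1,\dots,I_{j-1})\ge1/2$, so $I:=\sum_jI_j$ stochastically dominates a $\mathrm{Binomial}(J,1/2)$ variable. In particular, $\mathbb E[(I+1)^{-1}]\le2/J$.

Given the record and the indicators, each value of $\sum_j\sigma_j$ has probability at most $(I+1)^{-1/2}$. At most $1+(\log2)/\Delta\le2/\Delta$ values are compatible with success. By Jensen's inequality,
$$\frac12\le\frac2\Delta\sqrt{\frac2J},\qquad\text{so}\qquad J\Delta^2\le32.$$
Since $J\ge n/(2(m+1)K)$ and $\Delta^2\ge a^2Ke^m/(256N)$, we obtain
$$N\ge c\,n\,\frac{e^m}{m+1}\ge c\,n\min(N,n)^{c_1/(2q)}.$$
This first gives $N\ge cn$. Substituting that bound on the right completes the proof. ∎

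**Proof of Theorem 3.** Part (1) follows from Lemma 4 in the Appendix and independence of the islands.

For part (2), take $r=\min\{1/2,\log\epsilon/(6n)\}$. If $n\ge2k_0q$, let $K=k_0q$ and $m=\lfloor n/K\rfloor-1$. Otherwise let $K=n$ and $m=0$. Choose $D\le D_0$ so small that $17NKD^2e^{-m}\le1/2$.

Apply Proposition 2, Lemma 3 and Lemma 2, in that order. For sufficiently large $M$, the output laws $P_\pm$ of any island algorithm, averaged over $\chi$, satisfy
$$d^2:=d_H(P_+,P_-)^2\le17NKD^2e^{-m}\le1/2.$$

Suppose the algorithm is unbiased, with relative variance at most $\omega<\infty$ in all these models. Under $P_\pm$, the variable $Y=T/\bar Z-1$ has mean $\pm\Delta$ and variance at most $4\omega$. We use the Hellinger form of the Cramér–Rao argument [10]. By Cauchy–Schwarz,
$$2\Delta=\int Y\big(\sqrt{dP_+}-\sqrt{dP_-}\big)\big(\sqrt{dP_+}+\sqrt{dP_-}\big)\le2d\sqrt{4\omega+\Delta^2}.$$
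Hence
$$\omega\ge\frac{\Delta^2}{8d^2}\ge\frac{a^2Ke^m}{544N}.$$
For either choice of $(m,K)$, the right side is at least $c(e^{n/(k_0q)}-1)/s$. ∎

## 5. Discussion

### 5.1. Why logarithmic islands?

Two time scales govern the results. An island can follow the model for order $q$ steps before its likelihood weight fluctuates by a constant factor. To make the filtering bias as small as $N^{-1/2}$, an estimator must account for order $\log N$ past observations. Proposition 1 pays a constant factor for each stretch of $q$ steps in this window.

Proposition 2 shows that such a payment cannot be avoided. Its model plants a hidden sign every $K$ steps, and each sign biases the next $K$ visible values by a tiny amount $\lambda$. Conditioning on the observations gives the sign a mean of order $\lambda K$. An island sees only $qK$ values during this period, so its posterior means for these signs have root mean square at most of order $\lambda\sqrt{qK}$, however it resamples. When $K$ is a large multiple of $q$, the second quantity is a small fraction of the first. Multiplying $m$ signs compounds the discrepancy.

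### 5.2. Concluding remarks

- The lower bounds are worst-case statements, and the difficult models depend on the parameters $s$, $q$ and $n$. They do not cover methods which evaluate transition densities, couple draws through common random numbers, or simulate more than $q$ particles per island at some time index.
- The constants multiplying $1/q$ in the upper and lower exponents do not match. We do not know whether the factor $\log\log N$ in Theorem 1(3) can be removed, or whether Theorem 2(2) holds for time-homogeneous kernels.
- Unbiasedness is the property highlighted in [16, Remark 1] for use in particle MCMC. The estimator (5) is in general biased. Theorem 3 quantifies the variance needed to remove that bias, but it is not a bound on the mixing time of a Markov chain.

## Appendix

### Proofs of the upper bounds

**Proof of Lemma 1.** The identity $\pi_p(h_{p,n})=1$ follows from the definitions. For $p<n$, the ratio bound follows from (C) and $Q_{p,n}(1)=g_p\,f_{p+1}(Q_{p+1,n}(1))$.

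The Markov kernel $P_{p,n}$ is the product, over $p<k\le n$, of the kernels
$$\frac{f_k(x,dy)\,h_{k,n}(y)}{f_k(h_{k,n})(x)}.$$
Each row of such a kernel dominates $\epsilon^{-2}$ times any other row. Each kernel therefore contracts oscillations by the factor $\rho$. ∎

Write $\overline W_{t,n}^\ell:=W_{t,n}^\ell Z_t/Z_n$ and $G_k:=(1+\kappa/q)^k$.

**Lemma 4.** *Given $\mathcal F_t$, the variables $\overline W_{t,n}^\ell$, $\ell\in[s]$, are independent. Their conditional means are $\pi_t^\ell(h_{t,n})\in[\kappa^{-1},\kappa]$, and their conditional variances are at most $\kappa^2(G_{n-t}-1)$. Also, $\mathbb E[\overline W_{0,n}^\ell]=1$ and $\mathbb E[(\overline W_{0,n}^\ell)^2]\le G_n$.*

**Proof.** Independence is immediate. The process $M_p=\overline W_{t,p}^\ell\,\pi_p^\ell(h_{p,n})$, $t\le p\le n$, is a martingale ending at $\overline W_{t,n}^\ell$. Under any probability measure, the variance of $h_{p,n}$ is at most $\kappa$ times its squared mean. Since an island contains $q$ conditionally i.i.d. particles,
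$$\mathbb E[M_p^2\mid\mathcal F_{p-1}]\le(1+\kappa/q)M_{p-1}^2.$$
This proves the conditional statements. For $t=0$, we also have $\mathbb E[M_0]=1$ and $\mathbb E[M_0^2]\le1+\kappa/q$. The last martingale increment vanishes because $h_{n,n}=1$, which gives the final bound. ∎

**Proof of Proposition 1.** Assume $\|\varphi\|\le1$, and let $t=\max(n-L,0)$. For $t\le p\le n$, put
$$w_p^\ell:=\frac{W_{t,p}^\ell}{\sum_kW_{t,p}^k},\qquad\nu_p:=\sum_\ell w_p^\ell\pi_p^\ell.$$
By Lemma 4 and Chebyshev's inequality, the event $s^{-1}\sum_\ell\overline W_{t,p}^\ell<1/(2\kappa)$ has probability at most $4\kappa^4G_L/s$. On this event we use $\sum_\ell(w_p^\ell)^2\le1$. On its complement, this sum is at most $4\kappa^2s^{-2}\sum_\ell(\overline W_{t,p}^\ell)^2$. Thus
$$\mathbb E\sum_\ell(w_p^\ell)^2\le8\kappa^4G_L/s.\tag{6}$$

We use the usual telescoping decomposition [4, Chapter 7]:
$$\nu_n-\pi_n=\{\Phi_{t,n}(\nu_t)-\pi_n\}+\sum_{p=t+1}^n\{\Phi_{p,n}(\nu_p)-\Phi_{p,n}(\Phi_p(\nu_{p-1}))\}.\tag{7}$$
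For probability measures $\mu,\mu'$,
$$\Phi_{p,n}(\mu)(\varphi)-\Phi_{p,n}(\mu')(\varphi)=\frac{(\mu-\mu')(\psi)}{\mu(h_{p,n})},\qquad\psi:=h_{p,n}\{P_{p,n}\varphi-\Phi_{p,n}(\mu')(\varphi)\}.\tag{8}$$
Lemma 1 gives $\|\psi\|/\inf h_{p,n}\le2\kappa\rho^{n-p}$.

For $p>t$, the weights $w_p^\ell$ are $\mathcal F_{p-1}$-measurable and $\sum_\ell w_p^\ell\Phi_p(\pi_{p-1}^\ell)=\Phi_p(\nu_{p-1})$. Hence, for $\mathcal F_{p-1}$-measurable $\psi$, the variable $\nu_p(\psi)$ has conditional mean $\Phi_p(\nu_{p-1})(\psi)$ and conditional variance at most $\|\psi\|^2q^{-1}\sum_\ell(w_p^\ell)^2$. By (6) and (8), the $p$th summand of (7), applied to $\varphi$, has $L_2$ norm at most $C\rho^{n-p}\sqrt{G_L/N}$.

If $t>0$, the first term of (7) is at most $2\rho^L$ in absolute value. If $t=0$, its $L_2$ norm is at most $2\kappa/\sqrt N$, by (8) and the i.i.d. initialization. Summing these bounds proves the claim, since $\nu_n=\pi_n^{N,L}$. ∎

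**Proof of Proposition 3.** Let $\bar\pi_t:=s^{-1}\sum_\ell\pi_t^\ell$, and define $E_{t,p}$ by
$$s^{-1}\sum_\ell\overline W_{t,p}^\ell=\bar\pi_t(h_{t,p})(1+E_{t,p}).$$
For $p-t\le2L$, Lemma 4 shows that, given $\mathcal F_t$, this variable is centred with variance at most $\omega:=\kappa^4(G_{2L}-1)/s$. The variable $E_*:=\bar\pi_0(h_{0,t_1})-1$ is centred with variance at most $\kappa^2/N\le\omega$. From (5),
$$\frac{Z_n^{N,L}}{Z_n}=(1+E_*)\prod_{j=0}^{J-1}\frac{1+E_{t_{j-1},t_{j+1}}}{1+E_{t_{j-1},t_j}}\ \prod_{j=1}^{J-1}\Phi_{t_{j-1},t_j}(\bar\pi_{t_{j-1}})(h_{t_j,t_{j+1}}).$$

The last product is empty if $L=n$. Otherwise, by Lemma 1, each of its factors is within $\kappa\rho^L\le1/(10n)$ of one. Its logarithm is therefore at most $1/5$ in absolute value.

The $2J+1$ variables $E$ split into four martingale difference sequences: the numerators with even $j$, the numerators with odd $j$, the denominators, and $E_*$. Their sum, with the denominators counted negatively, has second moment at most $16J\omega$. Also $\mathbb E\sum E^2\le3J\omega$. Outside an event of probability at most $412J\omega$, the signed sum is at most $1/5$ in absolute value and $\sum E^2\le1/4$.

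Using $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we then have
$$|\log(Z_n^{N,L}/Z_n)|\le\tfrac15+\tfrac15+\tfrac14<\log2.$$
Finally, $J\le2n/L$ and $G_{2L}-1\le(2\kappa L/q)e^{2\kappa L/q}$, so $J\omega\le Cn^{1+4b/q}/N$. ∎

### Proofs of the lower bounds

**Proof of Proposition 2.** If $(m,K)=(0,1)$, let $V_0$ have mean $\pm D$, and let all other components, at all times, be independent fair signs. All the claims follow directly, with $\Delta=aD$. In particular, each record law has relative entropy at most $ND^2$ with respect to the law for $D=0$.

In the remaining cases, the construction combines broadcasting of a sign along a tree [5] with the familiar device of multiplying signs to amplify a bias gap.

*Step 1: the models.* Set
$$\theta:=\frac{ar^K}{2(qK)^2},\qquad\lambda:=\theta r^K,$$
and let $\eta\in[-1,1]$ be a parameter. The state is $(V_p,H_p,S_p)$. Write $p=jK+t$ with $0\le t<K$, and call $j$ the *epoch* of $p$. Let $\xi_p,\xi_p'$ be independent signs with mean $r$, and put $H_{-1}=S_{-1}=1$. For $0\le j\le m$:

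- If $t=0$ and $j<m$, draw $S_p$ as a fresh fair sign and set $H_p=H_{p-1}\xi_pS_p$.
- Otherwise, set $S_p=S_{p-1}\xi_p'$ and $H_p=H_{p-1}\xi_p$.
- Then draw the sign $V_p$ with mean $\theta r^{K-t}S_p$ if $j<m$, and with mean $\eta r^{K-t}H_p$ if $j=m$.

After epoch $m$, all states are independent and uniform.

Any two rows of a transition kernel have ratio at most $((1+r)/(1-r))^2\le e^{6r}$, and $g_p=1+aV$ has ratio $\delta$. The two models will correspond to $\pm\eta$, with $\eta>0$. Property (d) holds for the map which reverses $H$.

*Step 2: one sign on one tree.* Consider a tree with root $v$, at most $qK$ vertices and depth less than $K$. Give the root a fair sign $S_v$, and transmit it along the edges with independent multiplicative sign noise of mean $r$. For a vertex $u$ at depth $t$, put $\theta_u=\theta r^{K-t}$, so that $\theta_u\mathbb E[S_vS_u]=\lambda$. For numbers $|z_u|\le1$, define
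$$\beta(z):=\frac{\mathbb E[S_v\prod_u(1+\theta_uz_uS_u)]}{\mathbb E[\prod_u(1+\theta_uz_uS_u)]}.$$

Expand the products. By symmetry under reversal of all signs, the numerator contains only terms of odd degree in $z$, and the denominator only terms of even degree. With $x=\theta qK\le1/2$, the denominator is within $\cosh x-1\le1/4$ of one. The numerator is within $\sinh x-x\le x^3\le a\lambda/2$ of $\lambda\sum_uz_u$. Consequently,
$$\beta(z)^2\le\lambda^2\Big\{4\Big(\sum_uz_u\Big)^2+1\Big\}.\tag{9}$$
For a path of $K$ vertices with every $z_u=a$, the value $\beta_*$ satisfies
$$a\lambda K/3\le\beta_*\le1.\tag{10}$$

*Step 3: the filter and the likelihood.* Weight the law of the Markov chain by $\prod_{p<mK}(1+aV_p)$ and normalize. The $S$-processes of epochs $0,\dots,m-1$ remain independent, and the $\xi_p$ are unaffected. Since
$$H_{mK}=\prod_{p=0}^{mK}\xi_p\prod_{j<m}S_{jK},$$
its mean under this law is
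$$A:=r^{mK+1}\beta_*^m.$$
Choose
$$\eta:=\frac{D}{r^KA},\qquad\text{where}\quad D\le D_1:=\frac{r^{2K}A^2e^{-m/2}}{4qK}.$$
Then (a) holds, and
$$\eta qK\le\tfrac14,\qquad4\eta^2qK\le De^{-m/2}.\tag{11}$$

For $m=0$, take $D_0=D_1$. For $m\ge1$, we have $q\le K$, so (10) gives $\beta_*\ge a^2r^{2K}/(6K^3)$. As $r\le1/2$ and $K\le2^K$, it follows that $D_1\ge r^{C_0mK}$ for some $C_0\ge1$ depending only on $a$.

For (b), consider the polynomial
$$F(\eta):=\mathbb E\Big[\prod_{t<K}(1+a\eta r^{K-t}H_{mK+t})\,\Big|\,H_{mK}=1\Big].$$
Its coefficients are non-negative, and its linear coefficient is $aKr^K$. Its odd and even parts therefore satisfy $F_o(\eta)\ge aKr^K\eta$ and $1\le F_e(\eta)\le\cosh(\eta K)\le2$. For $n\ge(m+1)K$,
$$Z_n^\pm=Z_{mK}\{F_e(\eta)\pm AF_o(\eta)\},$$
where $Z_{mK}$ does not depend on $\eta$. Thus (b) holds with $\Delta=AF_o(\eta)/F_e(\eta)\ge aKD/2$. Positivity of $Z_n^-$ gives $\Delta<1$.

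*Step 4: what an island learns before epoch $m$.* Fix a blind algorithm and condition on its seed. Order the particles by time and then by index. Let $\mathcal G$ be generated by the visible signs before time $mK$. The law of these signs does not depend on $\eta$.

For a particle $v$ at time $jK$, $j<m$, its *family* consists of $v$ and its descendants within epoch $j$. Each family lies in one island. The $q$ families of an island in that epoch contain $qK$ particles in total.

Although parents are chosen adaptively, the genealogy is a function of the visible signs. For any fixed value of these signs, the joint probability of the visible and hidden variables is a product of the transition and emission probabilities along that genealogy. It factorizes into one term for the $S$-variables of each family and one term for each $\xi$. These groups of variables are therefore independent given $\mathcal G$, and the $\xi$ retain their original law.

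In particular, $\beta_v:=\mathbb E[S_v\mid\mathcal G]$ equals the quantity $\beta(z)$ of Step 2 for the family of $v$, with $z_u=V_u$. If a particle $w$ at time $mK$ in island $\ell$ has ancestors $v_j$ at times $jK$, then
$$\mathbb E[H_w\mid\mathcal G]^2=r^{2mK+2}\prod_{j<m}\beta_{v_j}^2\le r^{2mK+2}\prod_{j<m}\Gamma_j^\ell=:\Xi_\ell,\tag{12}$$
where $\Gamma_j^\ell$ is the sum of $\beta_v^2$ over all $q$ particles $v$ of island $\ell$ at time $jK$.

Reveal the visible signs of epoch $j$ one at a time, and track the sum of the squared family totals of $V$ in island $\ell$. The family of each new sign is known before it is revealed, and its conditional mean is at most $\theta$ in absolute value. Each of the island's $qK$ signs thus increases the tracked sum by at most $1+2\theta qK\le2$ in conditional expectation. By (9),
$$\mathbb E[\Gamma_j^\ell\mid\text{record before epoch }j]\le\lambda^2(8qK+q)\le9\lambda^2qK.$$
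Successive conditioning and (10) now give
$$\mathbb E[\Xi_\ell]\le A^2\Big(\frac{9\lambda^2qK}{\beta_*^2}\Big)^m\le A^2\Big(\frac{81q}{a^2K}\Big)^m\le A^2e^{-m}.\tag{13}$$

*Step 5: the information in epoch $m$.* Let $u$ be a particle of island $\ell$ at time $mK+t$, with ancestor $w$ at time $mK$. Fix all visible signs preceding $u$. This fixes the genealogy up to $u$. Let $\nu$ be the conditional law of the hidden variables up to $u$ in the model with parameter zero. Under $\nu$, different islands are independent, and
$$\nu(H_u)=r^t\,\mathbb E[H_w\mid\mathcal G].$$

Under parameter $\pm\eta$, the conditional law is obtained by weighting $\nu$ by the emission factors of the preceding particles in epoch $m$. Factors from other islands cancel when we compute the mean of $H_u$. At most $qK$ factors remain, each in $[1-\eta,1+\eta]$. With $y=\eta qK\le1/4$, their product lies in $[1-y,1+2y]$. The weighting therefore changes the mean of $H_u$ by at most $3y/(1-y)\le4y$.

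By (12), the conditional mean $\mu_u$ of $V_u$, given the preceding visible signs, satisfies
$$|\mu_u|\le\eta r^K\sqrt{\Xi_\ell}+4\eta^2qK.$$
Hence $\mathbb E[\mu_u^2]\le4D^2e^{-m}$, by (11) and (13).

Let $R_0$ be the law of the record under parameter zero, for which the visible signs in epoch $m$ are conditionally fair. A sign with mean $\mu$ has relative entropy at most $\mu^2$ with respect to a fair sign. Signs outside epoch $m$ have the same conditional laws in all three models. The chain rule, followed by averaging over the seed, gives
$$\mathrm{KL}(R_\pm\,\|\,R_0)\le4N\min(k,K)D^2e^{-m}.$$
Property (c) follows from $d_H^2\le\mathrm{KL}$ and the triangle inequality for $d_H$. ∎

**Proof of Lemma 2.** From a state $(v,z)\in\mathsf V\times[M]$, the lifted model draws $(v',e')$ from $f_p((v,\chi(z)),\cdot)$, then draws a label $z'$ uniformly from $\chi^{-1}(e')$, and moves to $(v',z')$. Lift $\mu_0$ in the same way. The stated properties of the model are clearly preserved.

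The blind algorithm uses its seed to generate independent uniform labels in $[M]$. It attaches them to the visible components and runs the given algorithm.

There are $\tau=N(n+1)$ particles in all. We may assume $\tau|\mathsf E|\le M$, since otherwise the bound is trivial. Fix the seed of the given algorithm and a sequence $(v_i,e_i,z_i)_{i\le\tau}$ with distinct labels. This sequence determines the genealogy. Its probability in the blind experiment is $\Pi M^{-\tau}$, where $\Pi$ is a product of initial and transition probabilities of the original model. In the lifted experiment its probability is
$$\Pi\Big(\frac{|\mathsf E|}{M}\Big)^\tau\,\mathbb P\big(\chi(z_i)=e_i\text{ for all }i\big)\ge\Pi M^{-\tau}\Big(1-\frac{\tau|\mathsf E|}{M}\Big)^\tau.$$
The labels in the blind experiment are distinct with probability at least $1-\tau^2/M$. The total variation distance is therefore at most $\tau^2(1+|\mathsf E|)/M$. ∎

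**Proof of Lemma 3.** Use states $x=(x^0,\dots,x^n)$, each coordinate being a state of the original model, and declare the visible parts of all coordinates visible. With $\upsilon$ the uniform distribution on the original space, define
$$\tilde\mu_0^\pm(x):=\mu_0^\pm(x^0)\prod_{k=1}^n\upsilon(x^k),\qquad\tilde f^\pm(x,y):=\upsilon(y^0)\prod_{k=1}^nf_k^\pm(x^{k-1},y^k).$$
Set $\tilde g_p(x)=g_p(x^p)$ for $p\le n$, and $\tilde g_p=1$ afterwards. Rows of $\tilde f^\pm$ have ratio at most $e^{6rn}\le\epsilon$, so (C) holds.

The diagonal process $(X_p^p)_{p\le n}$ has the law of the original chain, and the likelihoods depend only on it. Thus $Z_n^\pm$ is unchanged, and the function $V(x^n)$ has the required filter means.

Every coordinate off the diagonal belongs to a chain started from $\upsilon$. In the negative model, apply the involution of Proposition 2(d) to all these coordinates. This preserves their visible parts and uniform initial laws, and changes their kernels to $f_k^+$. A blind algorithm for the original pair can therefore generate all off-diagonal coordinates from its own seed, using the kernels $f_k^+$ along the chosen genealogy. This reproduces the visible process of the new pair under either sign. ∎
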